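\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\title{Pinwheel Scheduling with Real Periods\\ Is Hard for a Fixed Number of Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A pinwheel schedule assigns one task to each day so that, for every $l$, a task with period $a$ gets at least $l$ out of any $\lceil la\rceil$ consecutive days. If the periods are integers, then for each number $k$ of tasks a finite list of schedules serves all schedulable instances. Fujiwara, Miyagi, and Ouchi proposed to look for an analogous description for real periods. We ask whether fixing $k$ makes the real-valued problem tractable at all, and show that it does not. For every fixed $k$ above a very large constant, it is PSPACE-complete to decide the schedulability of $k$ tasks with rational periods written in binary, even if the periods are bounded by a constant. For the same $k$, it is undecidable whether the open line segment between two given rational instances contains a schedulable instance. The proofs use periods close to integers as timers, which measure arbitrarily long intervals with a fixed number of tasks.
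\end{abstract}

\section{Introduction}
\label{sec:intro}

The pinwheel scheduling problem of \citet{Holte} asks whether a worker who handles one task a day can attend to several recurring tasks often enough. We study the version with real periods, due to \citet{Kawamura}. Write $\N=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. An \emph{instance} with $k$ tasks is a vector $A=(a_i)_{i\in[k]}$ of real \emph{periods} $a_i\ge1$, and its \emph{density} is $\sum_i 1/a_i$. A \emph{schedule} $S\colon\Z\to[k]$ is \emph{valid} for $A$ if the following holds:
\begin{quote}
  for all $i\in[k]$ and $l\in\N$, every block of $\lceil la_i\rceil$ consecutive days contains $l$ or more days $t$ with $S(t)=i$.
\end{quote}
An instance that has a valid schedule is \emph{schedulable}. For example, $(2,3,6)$ is not schedulable, but repeating $121123$ gives a valid schedule for $(2+\varepsilon,3,6)$ whenever $\varepsilon>0$ \citep{FMO}.

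For integer periods, the problem is difficult only when the number of tasks grows. This is because the schedulable instances have a finite \emph{Pareto surface}:

\begin{theorem}[\citet{GSW}]
  \label{thm:pareto}
  For each $k$ there is a finite set of periodic schedules that contains a valid schedule for every schedulable integer-valued instance with $k$ tasks.
\end{theorem}

For fixed $k$, a constant number of comparisons thus decides schedulability. \citet{FMO} took this point of view to real periods. They covered a segment of two-task instances, and a triangle of three-task instances, by regions on each of which one schedule or one formula works. As future work they proposed a framework that would handle sets of real-valued instances as the Pareto surface handles integer-valued ones.

This raises a question that, to our knowledge, has not been considered: \emph{does fixing the number of tasks make the real-valued problem tractable?} One might hope that finitely many schedules and formulas always describe the schedulable instances. Our main theorem gives a negative answer, both for single instances and for segments.

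\begin{theorem}
  \label{thm:main}
  There is a constant $k_0$ such that the following hold for every fixed $k\ge k_0$.

  (a) Deciding the schedulability of $k$ tasks with rational periods written in binary is PSPACE-complete. This remains true for the instances on one fixed bounded line segment.

  (b) Given two rational instances with $k$ tasks, it is undecidable whether the open segment between them contains a schedulable instance. It is also undecidable whether finitely many schedules suffice for all schedulable instances on that segment.
\end{theorem}

Part (a) comes from the next theorem, which describes the patterns that can appear along a line.

\begin{theorem}
  \label{thm:line}
  Let $X\subseteq\N$ be a set whose binary expansions are accepted in nondeterministic linear space. For every sufficiently large $k$ there are $C\in\N$ and $A,v\in\Q^k$ such that $A+v/x$ is an instance for all real $x\ge2C$, and:

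  (i) if $n\in X$, $n\ge2C$, and $n\equiv1\pmod C$, then $A+v/n$ is schedulable;

  (ii) if $x\ge2C$ and $A+v/x$ is schedulable, then $|x-n|<1$ for some $n\in X$ with $n\equiv1\pmod C$.
\end{theorem}

For example, there is a line on which, for large integers $n$, the instance $A+v/n$ is schedulable exactly when $n$ is a prime congruent to $1$ modulo $C$. The space bound is best possible: by Lemma~\ref{lem:space} below, the set of $n$ for which $A+v/n$ is schedulable is always accepted in nondeterministic linear space. Our constant $k_0$ is enormous, and the theorems say nothing about small numbers of tasks.

\subsection{Previous Results}

\paragraph{Integer periods.}
\citet{Holte} placed the problem in PSPACE, and \citet{KM} proved it NP-hard. It is fixed-parameter tractable in the number of tasks \citep{GSW,KLS}. The result closest to ours is the following.

\begin{theorem}[\citet{Fotakis}]
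  \label{thm:integer}
  Deciding the schedulability of an integer-valued instance is PSPACE-complete, when the periods are written in binary and the number of tasks is part of the input.
\end{theorem}

We take several ideas from its proof. These are the division of time into blocks within which tasks have bounded ascent (called Daily Scheduling there), the use of clock tasks to create the blocks, and the enforcement of a calendar by private primes and test jobs. We cannot use that reduction as it stands. It stores its data in a growing number of tasks, as Theorem~\ref{thm:pareto} requires, and it needs to control a schedule only on a long finite window. We need a fixed family of tasks that stays under control forever, so we prove all steps of our construction. The new ingredients are the two timers of Section~\ref{sec:warmup} and the means of connecting them to a finite control.

\paragraph{Real periods.}
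\citet{Kawamura} introduced real periods in order to prove that integer-valued instances of density at most $\frac56$ are schedulable. He also showed that two real periods are schedulable whenever their density is at most $1$. \citet{FMO} proved the bound $\frac56$ for three distinct real values and conjectured it in general. The conjecture is now a theorem; see \citet{FGOW}, who also report on other proofs. Their schedules are periodic, with length bounded in terms of $k$. Hence finitely many schedules do suffice for $k$ tasks of density at most $\frac56$. Theorem~\ref{thm:main} shows what happens when the density restriction is dropped.

\paragraph{Other related work.}
Representing counters by the phases of clocks is a standard technique for timed automata \citep{AD,AHV}. Our timers allow errors in one direction. We eliminate them by a monotonicity argument of the kind used for lossy counter machines \citep{Mayr}.

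\section{A Warm-Up: Real Periods as Timers}
\label{sec:warmup}

Let a task with period $a$ be performed on the days $\dots<t_0<t_1<\dots$. We call each pair $(t_j,t_{j+1})$ a \emph{gap}. The validity condition for this task is equivalent to
\begin{equation}
  t_{j+l}-t_j\le\lceil la\rceil\qquad(j\in\Z,\ l\in\N).
  \label{eq:gap}
\end{equation}
Increasing a period preserves validity. Consequently, a schedule that is valid for two instances is valid on the segment between them.

\begin{lemma}
  \label{lem:space}
  The schedulable instances with rational periods written in binary are accepted in nondeterministic linear space.
\end{lemma}
\begin{proof}
  Validity means that any $r$ consecutive days contain more than $r/a_i-1$ executions of task $i$. Define the backlog of task $i$ on day $t$ as the maximum, over $r\ge0$, of $r/a_i$ minus the number of its executions in the $r$ days ending at $t$. In a valid schedule this is a number in $[0,1)$ whose denominator divides the numerator of $a_i$. Each day, a backlog $\beta$ becomes $\max(0,\beta+1/a_i-1)$ if the task is performed and $\beta+1/a_i$ otherwise. Hence the instance is schedulable if and only if the resulting finite graph on backlog vectors in $[0,1)^k$ has a cycle. A cycle can be guessed one vertex at a time.
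\end{proof}

A period slightly \emph{above} an integer enforces a waiting time. Let $a=G+\delta$ with $G\in\N$ and $\delta>0$, and suppose that $t_j=Gj+y_j$ with $y_j\in\{-1,0,1\}$. Then \eqref{eq:gap} says precisely that $y_j=-1$ and $y_{j+l}=1$ imply $l>1/\delta$. Once the task has been a day early, it cannot be a day late for a long time.

A period slightly \emph{below} an integer enforces a deadline, but this takes a group of tasks. Given integers $G\ge2$ and $M\ge3$ and a real $x\ge2M$, we define the \emph{ring} to consist of
\begin{itemize}
  \item $M-1$ \emph{followers} with period $GM-\eta$, where $\eta=\frac{M}{(M-1)x}$, and
  \item one \emph{leader} with period $G(M+1)-1$.
\end{itemize}

\begin{lemma}
  \label{lem:ring}
  Let $Z\subseteq\Z$ be a set whose elements are more than $x$ apart. Let slot $r$ be day $Gr-1$ if $r\in Z$ and day $Gr$ otherwise. The slots can be partitioned among the tasks of the ring, subject to \eqref{eq:gap}, if and only if $Z$ is a residue class modulo an integer $N$ with $N\equiv1\pmod M$ and $x<N<x+1$.
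\end{lemma}
\begin{proof}
  Suppose that a partition exists, and measure gaps in slots. The gaps of a follower are at most $M$. So any $M$ consecutive slots contain all the followers, and the gaps of the leader are at least $M$. They are at most $M+1$, and a \emph{long} gap, of size $M+1$, must end in $Z$.

  Any $M-1$ successive follower slots form $M$ consecutive slots together with one slot of the leader. Hence the followers take turns in a fixed cyclic order. A gap of a follower therefore has size $M$, unless it joins the first and last slots inside a long gap, in which case it has size $M-1$. Successive long gaps give this short gap to successive followers.

  By \eqref{eq:gap}, a follower cannot have $l\ge2/\eta$ consecutive gaps of size $M$. So the long gaps end at slots $\dots<p_0<p_1<\dots$ that are unbounded in both directions. The follower in slot $p_i-1$ proceeds by gaps of size $M$ to slot $p_{i+M-1}-M$. Neither of these slots is in $Z$, so the number $l$ of these gaps satisfies $l\eta<1$. Equivalently,
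  \[
    p_{i+M-1}-p_i<(M-1)(x+1).
  \]
  Each difference $p_{i+1}-p_i$ exceeds $x$ and is congruent to $1$ modulo $M$. Let $N$ be the least integer with these two properties. The displayed inequality gives $N<x+1$, and it excludes any difference of $N+M$ or more. So all the differences equal $N$. As $N-1<x$, the set $Z$ has no further elements.

  Conversely, let $Z$ be such a class, so that $N\ge2M+1$. Let the leader use a long gap ending at each element of $Z$, and gaps of size $M$ otherwise. Its long gaps start outside $Z$, so it satisfies \eqref{eq:gap}. Let the followers take the other slots in turn. Between two short gaps, a follower has $l_0=(M-1)(N-1)/M$ gaps of size $M$, and $l_0\eta<1$. If $l$ consecutive gaps include $j$ short ones, then $l\le(j+1)l_0+j$, and so $\lfloor l\eta\rfloor\le2j$. These gaps span $lGM-jG\le lGM-\lfloor l\eta\rfloor$ days, as required.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:line}}
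\label{sec:main}

A \emph{timer automaton} is a finite directed graph, whose vertices are called \emph{letters}, together with \emph{timers} $0,1,\dots,p$. Each letter \emph{checks} some of the timers and \emph{starts} some of them. Certain letters are called \emph{ticks}; they check and start timer $0$, and no other letter uses it.

Given real \emph{durations} $x_0,\dots,x_p$, a \emph{run} is a walk $(s_r)_{r\in\Z}$ in the graph with the following property:
\begin{quote}
  if $s_r$ starts timer $i$ and $s_{r'}$ checks it, where $r<r'$, then $r'-r>x_i$.
\end{quote}
It is an \emph{$N$-run} if the positions of its ticks form one residue class modulo $N$.

The next lemma carries the main weight of the paper. It says that a fixed number of tasks can imitate a given timer automaton for all durations at once. We prove it in Section~\ref{sec:key}.

\begin{lemma}
  \label{lem:key}
  For every timer automaton there is $k_1$ such that, for every sufficiently large $M$, there are $A,v_0,\dots,v_p\in\Q^{k_1+M}$ with $v_1,\dots,v_p\ge0$ and the following properties. Let $x_0\ge2M$ and $x_1,\dots,x_p\ge1$. Then $A+\sum_iv_i/x_i$ is an instance, and:

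  (i) if it is schedulable, then there is an $N$-run for some $N\equiv1\pmod M$ with $x_0<N<x_0+1$;

  (ii) the converse of (i) holds if every $2x_i$ is an integer.
\end{lemma}

We first show that timer automata can compute. A \emph{multihead automaton} is a nondeterministic finite control with several two-way heads on a blank tape with cells $0,\dots,N-1$. The heads start in cell $0$ and can sense the two end cells. We also allow a transition to be guarded by the condition that the position of head $j$ exceeds $\xi_j$, where $j\in\{1,2\}$ and $\xi_1,\xi_2\ge1$ are real parameters.

\begin{lemma}
  \label{lem:heads}
  For every multihead automaton there is a timer automaton with the following property. Let $N\ge2$ and $N-1<x<N$. Give timers $1$ and $2$ the durations $\xi_1$ and $\xi_2$, and all other timers the duration $x$. Then there is an $N$-run if and only if the multihead automaton accepts the tape with $N$ cells.
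\end{lemma}
\begin{proof}
  Add heads that count the steps in base $N$ and block the computation on overflow. Use enough of them to count beyond the number of original configurations. Upon acceptance, let the automaton move all heads to cell $0$ and restart. If the original automaton accepts, the new one has a periodic computation. Otherwise it has no infinite computation from any configuration.

  Call the positions from a tick up to, but excluding, the next tick an \emph{era}, and identify them with the cells. One era simulates one transition, which is guessed at the tick. Suppose that it moves head $j$ by $\epsilon_j\in\{-1,0,1\}$. The timer automaton selects two positions $u_j$ and $\bar u_j$ in the era. It checks one timer at $u_j$ and another at $\bar u_j$. It starts a third at $u_j+\epsilon_j$ and a fourth at $\bar u_j-\epsilon_j$, and these positions must also lie in the era. In the next era, the third and fourth timers exchange roles with the first and second.

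  The timer automaton verifies that the transition begins in the current state and agrees with which of the $u_j$ are end cells. For a guard on head $j$, it verifies $u_j>0$, starts timer $j$ at the tick, and checks it at $u_j$. All of this needs only a finite nondeterministic control, whose transitions we take as the letters.

  A periodic computation gives an $N$-run, in which $u_j$ is the position of head $j$ and $\bar u_j=N-1-u_j$. Conversely, in any $N$-run the positions $u_j'$ and $\bar u_j'$ of the next era satisfy
  \[
    u_j'\ge u_j+\epsilon_j,\qquad \bar u_j'\ge\bar u_j-\epsilon_j,
  \]
  because $x>N-1$. The bounded integer $u_j+\bar u_j$ thus never decreases. From some era on it is constant, and both inequalities are equalities. The positions $u_j$ then describe an infinite computation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
  The set $\{N:2N-1\in X\}$, written in unary, is accepted in nondeterministic logarithmic space. Every such language is accepted by a two-way nondeterministic multihead finite automaton \citep{Hartmanis}; no guards are needed. Apply Lemmas~\ref{lem:heads} and~\ref{lem:key} with $M=k-k_1$. Give timers $1$ and $2$ the duration $1$ and all others the duration $x/2$. The instance has the form $A+v/x$.

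  Put $C=2M$ and $n=2N-1$. The conditions $N\equiv1\pmod M$ and $x/2<N<x/2+1$ become $n\equiv1\pmod C$ and $|x-n|<1$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  (a) Membership in PSPACE follows from Lemma~\ref{lem:space} and Savitch's theorem. The language of true quantified Boolean formulas is PSPACE-complete \citep{SM} and is decidable in linear space. For a formula $\varphi$, let $\hat\varphi$ be its binary code with each bit doubled. Let $X$ consist of the numbers with binary expansion $1\hat\varphi01u$, where $\varphi$ is true and $u$ is any string, and apply Theorem~\ref{thm:line}. Given $\varphi$, choose $u$ of a fixed length so that the resulting number $n$ satisfies $n\ge2C$ and $n\equiv1\pmod C$. Then $A+v/n$ is schedulable if and only if $\varphi$ is true.

  (b) Fix a counter machine for which halting on a given input $\mu\ge2$ is undecidable \citep{Minsky}. Consider the following multihead automaton. It moves heads $1$ and $2$ to arbitrary cells $\alpha$ and $\beta$, and passes the guards $\alpha>\xi_1$ and $\beta>\xi_2$. Using further heads as counters, it verifies $\alpha(\beta-1)<N$ by repeated addition. It then accepts if the counter machine halts on input $\beta$ without leaving the tape.

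  Apply Lemmas~\ref{lem:heads} and~\ref{lem:key} with $M=k-k_1$. Given $\mu$, use the durations $\xi_1=x/\mu$ and $\xi_2=\mu-\frac12$, and the duration $x$ for the other timers. As $x$ ranges over the reals above $\max(2M,\mu)$, the instances form an open segment. Its endpoints are rational and computable from $\mu$.

  Suppose that one of these instances is schedulable. Then the multihead automaton accepts for some $N<x+1$. The guards give $\beta\ge\mu$ and $\alpha\mu\ge N>\alpha(\beta-1)$. Hence $\beta=\mu$, and the counter machine halts on $\mu$.

  Conversely, suppose that it halts. Take any large $N\equiv1\pmod M$ and put $x=N-\frac12$. Even with $\xi_1=\lceil N/\mu\rceil$, the multihead automaton accepts by choosing $\alpha=\xi_1+1$ and $\beta=\mu$. Lemma~\ref{lem:key}(ii) gives a valid schedule, and lowering $\xi_1$ to $x/\mu$ does not decrease any period. So the segment contains schedulable instances.

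  In the halting case these instances need pairwise different schedules, because Lemma~\ref{lem:key}(i) shows that the instances with integer $x$ between them are not schedulable. Thus finitely many schedules suffice exactly when the machine does not halt.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}
\label{sec:key}

The timers of Section~\ref{sec:warmup} work only if their tasks stay close to prescribed days. We arrange this in three steps. Lemma~\ref{lem:weeks} divides time into weeks. Lemma~\ref{lem:calendar} restricts the days that are available in each week. Lemma~\ref{lem:token} then lets a single task choose the letters of a run and push the timers a day early or late.

A \emph{job} is a pair $(b,\delta)$ of a \emph{spacing} $b\in\N$ and a real \emph{ascent} $\delta\ge0$. It is \emph{rigid} if $\delta=0$. The \emph{load} of a family of jobs is the sum of their values $1/b$.

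A \emph{placement} of the family uses a set $H$ of $w$ integers, called \emph{lanes}. It gives each job a residue class modulo $b$, the \emph{weeks} in which it is \emph{due}, and a lane $y(n)\in H$ for each such week $n$. Jobs due in the same week must have different lanes, and a rigid job must keep its lane. The placement is \emph{legal} for a job if
\begin{equation}
  y(n+lb)-y(n)\le\lceil l\delta\rceil\qquad\text{for all its weeks $n$ and all $l\in\N$.}
  \label{eq:legal}
\end{equation}
If lane $y$ of week $n$ stands for day $Tn+y$, then \eqref{eq:legal} is condition \eqref{eq:gap} for the period $Tb+\delta$. By a \emph{symmetry} we mean a translation of the weeks, a translation of the lanes, or the negation of both. These correspond to shifting or reversing a schedule, and they preserve legality.

\begin{lemma}
  \label{lem:weeks}
  Let $T=w(w+1)$ and $B\in\N$. Consider a family of jobs with ascents at most $w$ such that:

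  (a) its load is $w-1/B$;

  (b) its non-rigid jobs have load at most $1/(8T)-1/B$;

  (c) whenever the residue classes are chosen so that at most $w$ jobs are due in each week, the weeks with fewer than $w$ jobs form one class modulo $B$.

  Let $Q$ be a common multiple of $B$ and the spacings, and let $M\ge20TQ$ and $x\ge2M$. Form an instance from $T-w$ \emph{clock} tasks with period $T$, one task with period $Tb+\delta$ for each job $(b,\delta)$, and the ring with $G=TB$. If this instance is schedulable, then it has a valid schedule of the following form. The non-clock days are the days $Tn+y$ with $y$ in a set of $w$ lanes, the jobs follow a legal placement in these lanes, and the ring uses the remaining days.
\end{lemma}
\begin{proof}
  We show that a valid schedule deviates from this form only finitely often. The reason is that each deviation wastes more time than the other tasks can recover. Assign the spacing $b=1$ to the clock tasks and $b=MB$ to the tasks of the ring. By (a), the sum of $1/b$ over all tasks is $T$.

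  \emph{Weeks.} Remove both endpoints of every clock gap shorter than $T$, and call the remaining maximal intervals of days \emph{epochs}. In an epoch of at least $T$ days, the clock tasks occupy exactly $w^2$ classes modulo $T$, and some $w$ of these are consecutive. Divide the epoch into weeks of $T$ days that end with these $w$ clock days. Divide shorter epochs into weeks of $T$ days arbitrarily. The first and last weeks may extend beyond the epoch. For a day $t$ in an epoch, let $T\tau(t)$ be the first day of its week.

  Define the \emph{length} of a gap $(t,t')$ as $(t'-t)/T$ for clock tasks and rigid jobs, and as $\tau(t')-\tau(t)$ for the other tasks. A gap of the latter kind is \emph{broken} if its ends lie in different epochs. Put $b^+=(M+1)B$ for the leader and $b^+=b$ for all other tasks. Every gap spans at most $Tb^++w$ days. So a broken gap has length less than $b^++2$. Any other gap has length at most $b^+$, because of the $w$ clock days at the end of each week.

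  \emph{Deficits.} The \emph{deficit} of a gap is $1-\text{length}/b$. Consider the gaps inside $[-Y,Y]$ as $Y\to\infty$. There are $2Y+O(1)$ of them, and the lengths for each task sum to $2Y/T+O(1)$. Hence their total deficit is $O(1)$.

  A \emph{defect} is an unbroken gap of a clock task or a job whose length is less than $b$. Let $E_1$ and $E_2$ count the defects of clock tasks and of jobs in $[-Y,Y]$. Their deficits are at least $1/T$ and $1/(TQ)$ each, respectively. Each task has at most $2E_1+O(1)$ broken gaps. We charge $2/b$ to each broken gap, which by (b) totals at most $E_1/(2T)+O(1)$. After this charge, the only negative deficits left belong to the \emph{long} gaps of the leader, those of length greater than $MB$. Each of them is at least $-1/M$.

  \emph{Long gaps.} Call a week \emph{good} if no defect has an endpoint within $2TQ$ days of it. Consider a maximal run of good weeks in $[-Y,Y]$ that contains a long gap. Every gap of a job that meets the run is unbroken and has length $b$. So in this run each job is performed once in each week of a class modulo $b$, and at no other time. The run has more than $MB\ge Q$ weeks. By (a) and (c), the ring gets exactly one day every $B$ weeks.

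  Number these days $1,\dots,\nu$. All $M$ tasks of the ring occur, so they have $\nu-M$ gaps inside the run. Comparing their first and last occurrences, we see that the total length of these gaps is at most
  \[
    B\Bigl(\sum_{j=\nu-M+1}^{\nu}j-\sum_{j=1}^{M}j\Bigr)=MB(\nu-M).
  \]
  Their total deficit is therefore nonnegative.

  Every other long gap, apart from $O(1)$ at the ends of $[-Y,Y]$, comes within $3TQ$ days of a defect. The days this close to a given defect lie in an interval of length at most $8TQ$. A long gap spans more days than that, so at most two of them meet the interval. Altogether,
  \[
    \frac{E_1}{T}+\frac{E_2}{TQ}-\frac{E_1}{2T}-\frac{2(E_1+E_2)}{M}\le O(1).
  \]
  Since $M\ge20TQ$, there are only finitely many defects, and the schedule has the required form from some day on. Shift it by increasing multiples of $TQ$ and take a pointwise convergent subsequence. The limit is valid and has the required form everywhere.
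\end{proof}

Next we restrict the available lanes. A \emph{calendar} consists of an odd number $R\ge3$, a number $m\le R$, and \emph{rows} $F_c\subseteq[m]$ for $c\in\Z/R\Z$, with $F_1=[m]$ and $F_2=\emptyset$. Put
\[
  H_0=\{1-2R,\dots,m\},\qquad w=2R+m,\qquad T=w(w+1).
\]
Choose distinct primes $e$ and $\pi_\ell$ $(\ell\in H_0)$ that exceed $8Tw$ and are congruent to $1$ modulo $R$. Put
\[
  L=\pi_1\pi_2\cdots\pi_m,\qquad P=2eR\prod_{\ell\in H_0}\pi_\ell .
\]
The \emph{row of week $n$} is the residue $c(n)$ with $2c(n)\equiv n\pmod R$. Lane $\ell$ is \emph{open} in week $n$ if $\pi_\ell$ divides $n$ and
\[
  \begin{cases}
    \ell\in F_{c(n)}, & \text{for }\ell\ge1;\\
    n\text{ is odd and }c(n)\equiv\ell\pmod R, & \text{for }\ell\le0.
  \end{cases}
\]
The lanes $\ell\le0$ and the odd weeks serve only to enforce the calendar.

\begin{lemma}
  \label{lem:calendar}
  There is a family of jobs, called the \emph{frame}, whose spacings divide $P$, whose ascents are integers at most $w$, and whose rigid jobs have load at least $w-1/(8T)$, with the following properties.

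  (i) The frame has a legal placement in $H_0$ that uses no open lane in an even week.

  (ii) Consider a placement in $w$ lanes of the frame and some other jobs that is legal for the frame. After applying symmetries, the lanes are $H_0$ and the other jobs use only open lanes. Moreover, no other job whose spacing divides $2RL$ is due in an odd week with fewer than two open positive lanes.
\end{lemma}
\begin{proof}
  For each $\ell\in H_0$ the frame has a group of rigid jobs. The group contains $\pi_\ell-1$ jobs with spacing $\pi_\ell$, which gives the bound on the load. For $\ell\le0$ it also contains $2R-1$ jobs with spacing $2R\pi_\ell$. For $\ell\ge1$ it also contains one job with spacing $R\pi_\ell$ for each row that omits $\ell$.

  A \emph{test on $W\subseteq H_0$} is a job with spacing $2e\prod_{\ell\in W}\pi_\ell$. From one visit to the next, its row increases by $1$ and the parity of its week is unchanged. The frame has the following tests:
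  \begin{itemize}
    \item for $1-2R\le j\le1-R$, a test on $W_j=\{j,\dots,j+R-1\}$ with ascent $1$;
    \item for each $c$ and each $\ell\in F_c$, a test on $W_{\ell,c}=\{\ell\}\cup\{j:-R<j\le0,\ j\not\equiv c\pmod R\}$, with ascent $\ell$ if $c=1$ and ascent $w$ otherwise.
  \end{itemize}

  (i) Group $\ell$ fills lane $\ell$ in exactly the weeks in which it is not open. There are fewer than $e$ tests, so we can give them different residues modulo $e$. Let the test on $W$ be due in odd weeks divisible by all $\pi_\ell$ with $\ell\in W$. It uses the lane $j\le0$ of $W$ that is congruent to the current row if there is one, and the positive lane of $W$ otherwise. This respects the ascents.

  (ii) Rigid jobs with coprime spacings cannot share a lane. Since there are $w$ groups, each group $\ell$ occupies a single lane $y_\ell$ of its own. By the Chinese remainder theorem we may translate the weeks so that, for every $\ell$, the weeks left free by group $\ell$ are multiples of $\pi_\ell$. Among these multiples, it leaves one class modulo $2R$ if $\ell\le0$. If $\ell\ge1$, it leaves as many classes modulo $R$ as there are rows containing $\ell$.

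  The test on $W$ is due in some week divisible by all $\pi_\ell$ with $\ell\notin W$. Its next $2R$ visits are in weeks divisible by none of these primes. In these visits, which we call \emph{clean}, it can use only the lanes $y_\ell$ with $\ell\in W$.

  In its clean visits, the test on $W_j$ must cycle through its $R$ lanes, using one for each row. It climbs from the lowest to the highest in at most $R-1$ steps, rising by at most $1$ in each. So these lanes form an interval $I_j$, and they are free in successive rows and in weeks of one parity. The intervals $I_j$ and $I_{j+1}$ share exactly $R-1$ lanes, so $I_{j+1}=I_j\pm1$. The sign is constant because $I_{j+2}\ne I_j$, and by negation we may take it to be positive. Then $y_j=\min I_j$ and $y_{j+R}=\max I_{j+1}$ for $1-2R\le j\le-R$. We can thus translate the lanes so that $y_\ell=\ell$ for all $\ell\le0$. After a translation of the weeks by a multiple of $\prod_\ell\pi_\ell$, the groups leave these lanes free exactly when they are open.

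  In a clean visit in row $c$, the test on $W_{\ell,c}$ must use $y_\ell$. So its weeks are divisible by $\pi_\ell$, and group $\ell$ leaves row $c$ free. By counting, group $\ell$ leaves free exactly the rows that contain $\ell$. In a clean visit in row $2$, the test must then use one of its lanes $j\le0$, so its weeks are odd.

  The test on $W_{\ell,1}$ moves in both directions between $y_\ell$ and $\{2-R,\dots,0\}$. Its ascent is $\ell\le R$, so $2-2R\le y_\ell\le\ell$. The lanes $1-2R,\dots,0$ belong to other groups, so $1\le y_\ell\le\ell$. By induction, $y_\ell=\ell$ for all $\ell\ge1$.

  Finally, suppose that another job, with spacing dividing $2RL$, is due in an odd week $n$ with at most one open positive lane. Adding a multiple of $2RL$ to $n$ preserves this, and lets us choose $n$ freely modulo $e$ and modulo each $\pi_j$ with $j\le0$. Choose it so that the two lanes $j\le0$ with $j\equiv c(n)$ are closed. The job needs a lane, so exactly one lane $\ell\ge1$ is open. Choose the remaining residues so that the test on $W_{\ell,c(n)}$ is also due. Two jobs then need the same lane, a contradiction.
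\end{proof}

We now design a calendar for the given timer automaton. Time will be divided into \emph{rounds} of $2RL$ weeks, and one position of a run will take two rounds.

\paragraph{Timers.}
Add a \emph{blank} letter, and number all the letters $1,\dots,K$. Each timer gets a \emph{delay} $\Delta\ge1$, measured in rounds. The original timer $i$ has delay $2x_i$. We add the following timers:
\begin{itemize}
  \item two timers with delay $1$, one started and checked by the blank, and the other started and checked by every non-blank letter;
  \item for each non-blank letter $s$, a timer with delay $2$, started by $s$ and checked by the non-blank letters that cannot follow $s$ in the graph;
  \item a \emph{gate} with delay $3$, started by every non-blank letter that is not a tick;
  \item for each letter $s$, a \emph{lock} $\lambda_s$ with delay $1$.
\end{itemize}
Give the timers the \emph{home lanes} $10K,20K,30K,\dots$ in any order. Write $h_i$ for the home lane of timer $i$, and $g$ for that of the gate. Let $m$ exceed the largest home lane by $10K$, and let $q>m+2$ be a prime.

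\paragraph{Triggers.}
A \emph{trigger} is a triple $(s,i,\sigma)$ of a letter, a timer, and a sign $\sigma=\pm1$. Its purpose is to push timer $i$ to lane $h_i+\sigma$ when the letter is $s$. We list triggers in the following order:
\begin{enumerate}
  \item[(I)] $(s,\lambda_s,-1)$ for $s=K,K-1,\dots,1$;
  \item[(II)] $(s,i,+1)$ whenever $s$ checks $i$;
  \item[(III)] $(s,i,-1)$ whenever $s$ starts $i$;
  \item[(IV)] for each $s$, the triggers $(s',\lambda_s,+1)$ for $s'=s-1,s-2,\dots,1$.
\end{enumerate}
Repeating the last one if necessary, number them $2,\dots,J-1$ with $J$ odd. Put $R=3qJ$.

\paragraph{Tracks.}
Choose \emph{tracks} $f_1,\dots,f_K\colon\Z/qJ\Z\to[m]$ that change by at most $1$ per step and satisfy
\begin{itemize}
  \item $f_s(t)=1$ for $0\le t\le q$;
  \item $f_s(t)=f_1(t)+5(s-1)$ for $2q-1\le t\le(J-1)q+1$;
  \item $f_s(jq+\epsilon)=h_i+\epsilon$ for $\epsilon\in\{-1,0,1\}$, if trigger $j$ is $(s,i,\sigma)$.
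\end{itemize}
This is possible because $q>m+2$ leaves time to move between the prescribed positions.

\paragraph{Rows.}
Row $1$ is $[m]$. The other rows contain exactly the lanes required by the following rules:
\begin{itemize}
  \item row $3t$ contains $f_1(t),\dots,f_K(t)$;
  \item every row divisible by $q$ contains all home lanes;
  \item row $3jq$ contains $h_i+\sigma$, if trigger $j$ is $(s,i,\sigma)$;
  \item every row congruent to $q$ modulo $3q$ contains $g+1$.
\end{itemize}

\paragraph{Jobs.}
To the frame of this calendar we add a \emph{token} with spacing $6L$ and ascent $1$, and a \emph{carrier} with spacing $d=6q\pi_{g+1}$ and ascent $w$. The carrier will supply the slots of the ring. We also represent each timer, with home lane $h$ and delay $\Delta$, by a job with spacing $2q\pi_h$ and ascent $2q\pi_h/(2RL\Delta)$. For this job, \eqref{eq:legal} says:
\begin{equation}
  \text{in a time of $\theta>0$ rounds, the lane of the timer rises by at most $\lceil\theta/\Delta\rceil$.}
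  \label{eq:delay}
\end{equation}

\begin{lemma}
  \label{lem:token}
  Consider a placement of these jobs in $w$ lanes that is legal for the frame, the token, and the timers. After applying symmetries, the carrier uses only the lanes $g$ and $g+1$. Moreover, there are a run $(s_r)$ and an origin of time with the following property: if the carrier is in lane $g$ at time $\theta$, measured in rounds, then $s_{\lfloor(\theta-1)/2\rfloor}$ is a tick.
\end{lemma}
\begin{proof}
  Apply Lemma~\ref{lem:calendar}(ii). It shows in particular that none of the added jobs is due in an empty row.

  \emph{Weeks of the jobs.} The token runs through the rows of one class modulo $3$, in steps of $3$. Rows $2$ and $4$ are empty, so these are the rows $3t$. Since $F_3=\{1\}$, its weeks are even. We let the rounds begin at its visits to row $0$, and we call its visit to row $3t$ \emph{step $t$} of the round.

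  A timer with home lane $h$ runs through the rows of one class modulo $q$. It visits each of them in a week divisible by no $\pi_\ell$ with $\ell\in[m]\setminus\{h\}$. Such a week must be even, and lane $h$ must be open in it. Every nonzero class modulo $q$ contains an empty row. So the timer is due exactly in the weeks divisible by $2q\pi_h$. The visits just considered recur once per round, and in them the timer is at home. By \eqref{eq:delay} and $\Delta\ge1$, it is always in one of the lanes $h-1,h,h+1$.

  In the same way, the weeks of the carrier are even, and all rows of its class modulo $3q$ contain $g+1$. Among the rows $0,\dots,3q-1$, only $1$ and $q$ contain this lane, and row $3q+1$ is empty. So the class is that of $q$, whose rows consist of $g+1$ and the home lanes. If the carrier uses a home lane, the corresponding timer is due and must be in an adjacent open lane. This is possible only with the carrier in lane $g$ and the gate in lane $g+1$.

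  \emph{The letter of a round.} At every step $t$ with $2q-1\le t\le(J-1)q+1$ and $q\nmid t$, the token is on a track. From one such step to the next, the token rises by at most $2$ and the tracks fall by at most $2$. The tracks are $5$ apart, so the index of the token's track never increases during these steps.

  Say that the token \emph{fires} trigger $j$, equal to $(s,i,\sigma)$, if it is on track $s$ at both steps $jq\pm1$. It is then in lane $h_i$ at step $jq$. Timer $i$ is due in that week, so it is in lane $h_i+\sigma$, the only neighbor of $h_i$ in the row.

  Suppose that the token is on a track of index at most $s$ before a sequence of triggers with letters $s,s-1,\dots,1$. If it does not fire the first, its index afterwards is at most $s-1$. By induction, it fires one of them.

  In particular, it fires some $(s,\lambda_s,-1)$ in part (I). If it left track $s$ before the end of part (III), it would fire some $(s',\lambda_s,+1)$ in part (IV). The lock $\lambda_s$ would then rise by $2$ in less than a round, contrary to \eqref{eq:delay}. So the token fires all triggers with letter $s$ in parts (II) and (III). We call $s$ the letter of the round.

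  \emph{The run.} Suppose that the letter of round $\rho$ starts a timer and the letter of round $\rho'>\rho$ checks it. Part (II) precedes part (III), so the timer rises by $2$ in less than $\rho'-\rho$ rounds. Hence $\rho'-\rho$ exceeds its delay. It follows that blank and non-blank letters alternate. Choose the origin so that the non-blank rounds are $[2r,2r+1)$, with letters $s_r$. The timers added for the non-blank letters show that $(s_r)$ is a walk, and the original timers show that it is a run.

  Finally, let the carrier be in lane $g$ at time $\theta$, so that the gate is in lane $g+1$. For $r=\lfloor(\theta-1)/2\rfloor$, the round $[2r,2r+1)$ lies in $(\theta-3,\theta)$. By \eqref{eq:delay}, the letter $s_r$ does not start the gate. So it is a tick.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
  \emph{The standard placement.} Any assignment of letters to rounds gives a placement, not necessarily legal, as follows. Place the frame by Lemma~\ref{lem:calendar}(i). The token is due in the weeks $6L\Z$ and follows the track of the current letter. The carrier is due in the weeks $2qL+d\Z$ and uses lane $g+1$. Timer $i$ is due in the weeks $2q\pi_{h_i}\Z$. It stays at home, except that it uses lane $h_i+\sigma$ when the token fires $(s,i,\sigma)$.

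  The added jobs use only open lanes in even weeks. The token and the carrier are never due together. In a row divisible by $q$, the token is in a home lane only when it fires a trigger. So there are no collisions. In particular, the load of all these jobs is at most $w$.

  \emph{The instance.} All spacings so far divide $P$. Add \emph{fillers} with spacing $P$ and ascent $w$ until the load is exactly $w$. They extend the standard placement by taking the unused lanes.

  Let $B=4RL$, which is two rounds and is a multiple of $2d$. Replace the carrier by one job with spacing $2d$ and $B/(2d)-1$ jobs with spacing $B$, all with ascent $w$. We call these the \emph{substitutes}.

  The load is now $w-1/B$, so condition (a) of Lemma~\ref{lem:weeks} holds. Condition (b) follows from the load of the rigid jobs in the frame. For (c), let $\phi(n)$ be the number of jobs other than substitutes that are due in week $n$. This function has period $P$ and mean $w-1/d$. It is at most $w-1$ on the class of the substitute with spacing $2d$. Since $4\nmid P$, we have $\gcd(2d,P)=d$, so $\phi\le w-1$ on a whole class modulo $d$. In view of the mean, $\phi=w-1$ on this class and $\phi=w$ elsewhere. The substitutes therefore occupy disjoint subclasses of it, and they leave one class modulo $B$. This proves (c).

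  Take the instance of Lemma~\ref{lem:weeks} with $x=x_0$. It has $k_1+M$ tasks, where $k_1$ does not depend on $M$ or on the durations. The only periods that depend on the durations are
  \[
    2q\pi_{h_i}\Bigl(T+\frac1{4RLx_i}\Bigr)\quad(0\le i\le p)
    \qquad\text{and}\qquad
    TBM-\frac{M}{(M-1)x_0}.
  \]
  So the instance has the form $A+\sum_iv_i/x_i$ with $v_1,\dots,v_p\ge0$.

  \emph{Proof of (i).} Take a valid schedule of the form given by Lemma~\ref{lem:weeks}. As we have just seen, the substitutes and the ring together use one lane in each week of a class modulo $d$. Regard these days as those of the carrier, and apply Lemma~\ref{lem:token}.

  The ring has one day every two rounds. Number its day at time $\theta$ by $r=\lfloor(\theta-1)/2\rfloor$, and let $Z$ be the set of $r$ for which this day is in lane $g$. Up to translation, these days are the slots of Lemma~\ref{lem:ring} with $G=TB$. The elements of $Z$ are positions of ticks, so they are more than $x_0$ apart. By Lemma~\ref{lem:ring}, $Z$ is a class modulo some $N\equiv1\pmod M$ with $x_0<N<x_0+1$. There is no room for further ticks, so $(s_r)$ is an $N$-run.

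  \emph{Proof of (ii).} Given such an $N$-run, use the standard placement with the letter $s_r$ in round $2r$ and the blank in the odd rounds. Let slot $r$ of the ring be the carrier's day in week $2qL+(r+1)B$. This week lies in round $2r+2$, before all its triggers, and the gate is due in it. If $s_r$ is a tick, exchange the lanes of the carrier and the gate in this week. Distribute the slots among the ring by Lemma~\ref{lem:ring}, and give the other days of the carrier to the substitutes. The clock tasks take the $T-w$ classes of days that belong to no lane.

  It remains to verify \eqref{eq:delay}. A rise by $1$ is always allowed. So we need only that more than $\Delta$ rounds pass from a visit of a timer to $h-1$ until any later visit to $h+1$.
  \begin{itemize}
    \item A lock is pushed up only in part (IV), and never in a round in which it was pushed down in part (I). So more than one round passes.
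    \item If the gate goes up in slot $r$, then $s_r$ is a tick. The gate was last pushed down in round $2r-2$ or earlier, so more than three rounds pass.
    \item For any other timer, started in round $\rho$ and checked in round $\rho'$, more than $\rho'-\rho-1$ rounds pass. For the added timers with delays $1$ and $2$, we have $\rho'-\rho\ge2$ and $\rho'-\rho\ge4$, respectively. For an original timer we have $\rho'-\rho>2x_i$, and hence $\rho'-\rho-1\ge2x_i$ because $2x_i$ is an integer.
  \end{itemize}
  The schedule is therefore valid.
\end{proof}

\section{Future Work}

Two tasks with real periods are decided by their density, whereas Theorem~\ref{thm:main} needs a very large number of tasks. It would be interesting to know where the problem becomes hard, and in particular whether three or four tasks can be decided in polynomial time.

A second question concerns density. Our instances have density very close to $1$, while finitely many schedules suffice for each $k$ at density at most $\frac56$ \citep{FGOW}. We do not know the supremum of the densities below which Theorem~\ref{thm:pareto} extends to real periods for every $k$.

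\end{document}
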